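# Entropic Estimate Sequences for Stochastic Convex Optimization: Cutting Planes, Acceleration, and an Additive Price for Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For accelerated gradient methods, noise has an additive price: one pays the noiseless complexity plus the statistical cost $\sigma^2R^2/\varepsilon^2$. Cutting-plane methods need far fewer gradients on ill-conditioned or nonsmooth problems, but their known guarantees under bounded variance multiply the two costs. We show that the price is additive there too, provided that the sampled losses are convex and a sample can be differentiated at two points. In dimension $p$, the resulting complexity is $O(p\log(1/\varepsilon)+\sigma^2R^2/\varepsilon^2)$, without smoothness or any assumption on the shape of the noise. The same algorithm accelerates. With a matching lower bound, it determines the minimax complexity up to universal constants for every dimension, noise level, Hölder exponent and matrix curvature bound. The method is an estimate sequence whose minimizer is replaced by a centroid.

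## 1. Introduction

Our subject is the minimization of a convex expectation,

$$\min_{x\in\mathcal X}\ \big\{f(x)=\mathbb E_\rho[\tilde f(x,\rho)]\big\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^p$ is closed and convex with nonempty interior, $\rho$ is a random seed, and every $\tilde f(\cdot,\rho)$ is convex. The function $f$ is finite and attains its minimum $f^\star$ at some $x^\star$. It is accessed through a measurable subgradient $g(x,\rho)$ of $\tilde f(\cdot,\rho)$, whose mean $g(x)$ satisfies

$$\mathbb E_\rho\|g(x,\rho)-g(x)\|_*^2\le\sigma^2\quad\text{for all }x\in\mathcal X.\tag{2}$$

Here $\|\cdot\|_*$ is the dual of a norm $\|\cdot\|$. An oracle call returns $g(x,\rho)$ at a chosen point, for a seed that is either fresh or was drawn earlier. Reusing a seed means, for instance, differentiating the same example with the same DropOut mask at a second point. Kulunchakov and Mairal (2020) store seeds for this purpose in their variant of SVRG.

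For smooth objectives, noise only adds a statistical term to the cost of accelerated gradient descent (Lan, 2012; Ghadimi and Lan, 2013). Kulunchakov and Mairal used estimate sequences to extend this principle to many algorithms. For a $\mu$-strongly convex average of $n$ functions that are $L$-smooth and observed with perturbations of variance $\tilde\sigma^2$, they obtain the complexity

$$O\Big(\big(n+\sqrt{nL/\mu}\big)\log\frac1\varepsilon\Big)+O\Big(\frac{\tilde\sigma^2}{\mu\varepsilon}\Big).\tag{3}$$

Such bounds are most useful when the noise is small and the problem is badly conditioned. In that regime, however, the best noiseless method is often not a gradient method. Cutting planes need $O(p\log(1/\varepsilon))$ calls whatever the conditioning (Levin, 1965; Nemirovski and Yudin, 1983). Obozov and Gasnikov (2026) found the exact transition between the two families, and a decaying spectrum brings further savings for quadratics (Liu et al., 2023). It is natural to ask whether noise still has an additive price when compared with the *best* noiseless method.

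Let $R$ bound the distance to a solution and let $N=\sigma^2R^2/\varepsilon^2$. Stochastic cutting-plane methods average about $N$ gradients per cut, which gives $\tilde O(p+pN)$ calls (Gladin et al., 2022; Marsden et al., 2025; Obozov and Gasnikov, 2026). Marsden et al. (2025, Open Problem 1) ask whether $\tilde O(p+N)$ is possible under bounded variance. They prove it when the noise has size $O(\sigma/\sqrt p)$ in every fixed direction. We know of no earlier result in which reusing seeds removes the product $pN$.

Our contributions are the following.

- **Cutting planes with an additive price.** If $\mathcal X$ is compact and $f$ varies by at most $V$ on it, we reach accuracy $\varepsilon$ with
$$O\Big(p\log\frac{4V}\varepsilon\Big)+O\Big(\frac{\sigma^2R^2}{\varepsilon^2}\Big)\tag{4}$$
calls. The norm is arbitrary, $R^2$ is the range of a distance-generating function, and no seed is used more than twice.

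- **The minimax complexity.** Let $\mathcal X=\mathbb R^p$ with the Euclidean norm, and write $\|h\|_H=(h^\top Hh)^{1/2}$. Assume that, for some $\nu\in[0,1]$ and some $H\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$,
$$f(x+h)\le f(x)+g(x)^\top h+\|h\|_H^{1+\nu}\quad\text{for all }x,h.\tag{5}$$
With $\log_+=\max(0,\log)$, define
$$D=\min\Big\{K\in\{1,2,\dots\}:\ \sum_{i=1}^p\log_+b_i(K)\le K\Big\},\qquad b_i(K)=\frac{(\lambda_iR^2)^{(1+\nu)/2}}{\varepsilon K^{(1+3\nu)/2}}.\tag{6}$$
We prove that the minimax number of calls is
$$\Theta\Big(D+\frac{\sigma^2R^2}{\varepsilon^2}\Big),\tag{7}$$
with universal constants. On each of these classes, the stochastic complexity is therefore the noiseless complexity plus the statistical one, with no logarithmic loss.

- **Other structures.** The same analysis covers strongly convex objectives, solutions of small $\ell_1$-norm, and perturbed finite sums. For the latter, we keep the noise term of (3) while the dependence on $L/\mu$ becomes logarithmic.

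These results give the rate sought by Marsden et al. in the sampling model (1). Their oracle is weaker than ours: it draws new noise at each call and need not come from convex losses. We make no claim about that oracle. We also count oracle calls only, not arithmetic operations.

Section 2 presents the algorithm, and Section 3 gives a generic analysis and proves (4). Section 4 treats acceleration and optimality, and Section 5 discusses limitations.

## 2. A Framework Based on Entropic Estimate Sequences

We make two changes to the stochastic estimate sequences of Kulunchakov and Mairal, which extend those of Nesterov (2004).

### 2.1 From Minimizers to Centroids

Let $d_0:\mathcal X\to\mathbb R$ be continuous and $\gamma$-strongly convex with respect to $\|\cdot\|$. Given convex models $l_k$ and weights $\eta_k>0$, define

$$d_k=d_{k-1}+\eta_kl_k,\qquad d_k^\star=-\log\int_{\mathcal X}e^{-d_k},\qquad \pi_k=e^{d_k^\star-d_k}.\tag{8}$$

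Thus $d_k^\star$ is a soft minimum and $\pi_k$ is a log-concave probability density. Its mean $v_k$ replaces the minimizer of $d_k$. Its covariance $C_k\succ0$ records the directions in which the solution remains uncertain.

### 2.2 A Model Built from One Seed and Two Points

Let $\varphi$ be convex, with subgradients $g$ at $v$ and $g'$ at $w$. Then, for all $u$,

$$g'^\top(v-w)+\max\{g^\top(u-v),\ g'^\top(u-v)\}\ \le\ \varphi(u)-\varphi(w).\tag{9}$$

For the second branch, this is the subgradient inequality at $w$. For the first, add $\varphi(u)-\varphi(v)\ge g^\top(u-v)$ and $\varphi(v)-\varphi(w)\ge g'^\top(v-w)$.

We take $v$ to be the centroid and $w$ a short descent step away from it. If the gradient changes little between the two points, the descent term raises the soft minimum. If it changes substantially, the model has a kink through the centroid, which acts as a cut. In both cases, the gain is of first order in $\eta_k$.

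The common seed matters here. With independent seeds, taking a maximum may introduce a bias of order $\sigma\|u-v\|$. With a common seed, (9) holds sample by sample, so it also holds in expectation.

### 2.3 The Algorithm

Two pilot gradients choose the second point and the step size. A fresh seed then builds the model.

**Algorithm 1 (Entropic estimate sequence).**

*Input:* $d_0$, a point $x_0\in\mathcal X$, a total weight $A>0$ and an integer $K\ge1$. Set $A_0=0$.

For $k=1,2,\dots$, as long as $A_{k-1}<A$, write $v=v_{k-1}$ and $C=C_{k-1}$, draw independent seeds $\rho_k',\rho_k'',\rho_k$, and perform these steps.

1. Find the integer $j\ge1$ with $A(j-1)^2/K^2\le A_{k-1}<Aj^2/K^2$. Set $\alpha_k=\min(1,2/j)$ and $T_k(u)=(1-\alpha_k)x_{k-1}+\alpha_ku$.
2. Compute
$$\hat g_k=g(T_k(v),\rho_k'),\qquad w_k=v-\frac{C\hat g_k}{16\|\hat g_k\|_C},\qquad \hat g_k'=g(T_k(w_k),\rho_k''),$$
with $w_k=v$ if $\hat g_k=0$.
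3. With the convention $1/0=+\infty$, set
$$s_k=\|\hat g_k\|_C+\|\hat g_k-\hat g_k'\|_C,\qquad \eta_k=\min\Big\{\frac{Aj^2}{K^2}-A_{k-1},\ \frac{2^{-12}}{s_k}\Big\}.$$
4. Set $A_k=A_{k-1}+\eta_k$, $\delta_k=\eta_k/A_k$ and $x_k=(1-\delta_k)x_{k-1}+\delta_kw_k$.
5. Compute $g_k=g(T_k(v),\rho_k)$ and $g_k'=g(T_k(w_k),\rho_k)$. Update (8) with
$$l_k(u)=g_k'^\top(v-w_k)+\max\{g_k^\top(u-v),\ g_k'^\top(u-v)\}.$$

*Output:* $x_\tau$, where $\tau$ is the last iteration.

The algorithm makes $4\tau$ calls. By the Cauchy–Schwarz inequality,

$$|a^\top(v-w_k)|\le\|a\|_C/16\ \text{ for all }a,\qquad \hat g_k^\top(v-w_k)=\|\hat g_k\|_C/16.\tag{10}$$

Lemma 12(b) in Appendix A then gives $w_k\in\mathcal X$, so all queries are feasible. The iterations sharing an index $j$ have total weight at most $A(2j-1)/K^2$, and each satisfies $\delta_k\le1-(j-1)^2/j^2$. Hence

$$\delta_k\le\alpha_k,\qquad \eta_k\le\frac{2A}K,\qquad \sum_k\eta_k\alpha_k^\nu\le A\Big(\frac4K\Big)^\nu\quad\text{for }\nu\in[0,1].\tag{11}$$

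The last bound is immediate for $\nu=0$ and $\nu=1$, and follows from Hölder's inequality in between.

**Relation with existing algorithms.** With affine models, (8) is continuous exponential weighting (see van der Hoeven et al., 2018). The covariance metric is that of the entropic barrier (Bubeck and Eldan, 2015). Non-affine minorants of a sampled loss appear in Asi and Duchi (2019), and extragradient steps with a common sample in Mishchenko et al. (2020). The map $T_k$ is the usual coupling of accelerated methods. Lan (2015), Loginov et al. (2026) and Obozov and Gasnikov (2026) combine it with exact cuts. The new ingredient is the use of (9) as a cut that stays valid under noise.

## 3. Convergence Analysis and Robustness to Noise

Let $\mathcal F_k$ be the information available after iteration $k$, and let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$, $\rho_k'$ and $\rho_k''$. Everything computed in steps 1–4 is $\mathcal G_k$-measurable. Write $\Delta_k=A_k(f(x_k)-f^\star)$.

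Let $e_k$ be $\gamma^{-1/2}$ times the sum of the dual norms of the four errors $g(x,\rho)-g(x)$ made at iteration $k$. Each seed is independent of the points at which it is used, so

$$\mathbb E[e_k^2\mid\mathcal F_{k-1}]\le16\sigma^2/\gamma.\tag{12}$$

Within proofs, we drop the index $k$ when no confusion is possible.

### 3.1 Generic Convergence Result

The first lemma shows that the models behave as lower bounds.

**Lemma 1 (Lower model).** *For every fixed $u\in\mathcal X$,*
$$\eta_k\mathbb E[l_k(u)\mid\mathcal G_k]\le\Delta_{k-1}-\Delta_k+\eta_k(f(u)-f^\star).$$

*Proof.* Apply (9) to $\varphi(u)=\tilde f(T(u),\rho_k)/\alpha$, average over $\rho_k$, and use the convexity of $f$:
$$\mathbb E[l(u)\mid\mathcal G_k]\le\frac{f(T(u))-f(T(w))}\alpha\le f(u)-f(x_{k-1})-\frac{f(T(w))-f(x_{k-1})}\alpha.$$
By (11), $x_k=(1-\delta/\alpha)x_{k-1}+(\delta/\alpha)T(w)$ is a convex combination. Therefore
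$$A_k\big(f(x_k)-f(x_{k-1})\big)\le\frac\eta\alpha\big(f(T(w))-f(x_{k-1})\big).$$
Multiply the first display by $\eta$ and substitute the second. ∎

The second lemma shows that large gradients raise the soft minimum. Only the noise works against this gain.

**Lemma 2 (Progress of the soft minimum).** *At every iteration,*
$$d_k^\star-d_{k-1}^\star\ge\frac{\eta_ks_k}{32}-3\eta_ke_k-2\eta_k^2e_k^2.$$

*Proof.* Fix all seeds and let $\mathbb E_\pi$ denote integration over $u\sim\pi_{k-1}$. Then $d_k^\star-d_{k-1}^\star=-\log\mathbb E_\pi\exp(-\eta l)$. Set $\zeta=\hat g_k-g_k$, $\zeta'=\hat g_k'-g_k'$ and
$$Y=\max\{\hat g^\top(u-v),\hat g'^\top(u-v)\},\qquad \hat l=\hat g'^\top(v-w)+Y,\qquad M=\max\{\zeta^\top(u-v),\zeta'^\top(u-v)\}.$$
Both $\zeta$ and $\zeta'$ have dual norm at most $\sqrt\gamma\,e_k$. By (10) and Lemma 13, $l\ge\hat l-e_k/16-M$. The Cauchy–Schwarz inequality gives
$$\log\mathbb E_\pi e^{-\eta l}\le\frac{\eta e_k}{16}+\frac12\log\mathbb E_\pi e^{-2\eta\hat l}+\frac12\log\mathbb E_\pi e^{2\eta M}.\tag{13}$$

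Consider the pilot model first. Since $v$ is the mean, Lemma 12(a) yields
$$\mathbb E_\pi Y=\tfrac12\mathbb E_\pi|(\hat g-\hat g')^\top(u-v)|\ge\|\hat g-\hat g'\|_C/8.$$
By (10), $\hat g'^\top(v-w)\ge(\|\hat g\|_C-\|\hat g-\hat g'\|_C)/16$. Adding the two bounds gives $\mathbb E_\pi\hat l\ge s/16$.

Each branch of $Y$ has standard deviation at most $s$, and $2\eta s\le1/2$. Lemma 12(a) thus gives $\mathbb E_\pi[Y^2e^{2\eta|Y|}]\le88s^2$. Apply $e^{-t}\le1-t+\frac12t^2e^{|t|}$ with $t=2\eta Y$, and then $\log(1+t)\le t$:
$$\tfrac12\log\mathbb E_\pi e^{-2\eta\hat l}\le-\frac{\eta s}{16}+88\eta^2s^2\le-\frac{\eta s}{32},$$
where the last step uses $\eta s\le2^{-12}$.

For the noise, put $b=2\eta e_k$, which we may assume positive, and $t=1+1/b$. Jensen's inequality and Lemma 13 give
$$\log\mathbb E_\pi e^{2\eta M}\le\frac1t\log\mathbb E_\pi e^{2t\eta M}\le\frac{\log2+t^2b^2}t\le2b+b^2.$$
Substituting both estimates in (13) proves the claim. ∎

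Classical estimate sequences are evaluated at $x^\star$. Ours are averaged against a density concentrated near $x^\star$. Let $q$ be a fixed probability density on $\mathcal X$ with finite mean and $\mathrm{KL}(q\|\pi_0)<\infty$. For $\beta\ge0$ and $\nu\in[0,1]$, we call $q$ a *$(\beta,\nu)$-comparator* if, at every iteration,

$$\eta_k\,\mathbb E\Big[\int l_k\,q\ \Big|\ \mathcal G_k\Big]\le\Delta_{k-1}-\Delta_k+\eta_k\Big(\beta\alpha_k^\nu+\frac{s_k}{64}+\mathbb E[e_k\mid\mathcal G_k]\Big).\tag{14}$$

By Lemma 1, this always holds with $\nu=0$ and any $\beta\ge\int fq-f^\star$. The algorithm does not use $q$.

**Proposition 3 (Key relation).** *Let $q$ be a $(\beta,\nu)$-comparator and let $W_k=\Delta_k+\mathrm{KL}(q\|\pi_k)$. At every iteration,*
$$\mathbb E[W_k\mid\mathcal G_k]+\frac{\eta_ks_k}{64}\le W_{k-1}+\beta\eta_k\alpha_k^\nu+\mathbb E[4\eta_ke_k+2\eta_k^2e_k^2\mid\mathcal G_k].$$

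*Proof.* By (8), $\mathrm{KL}(q\|\pi_k)-\mathrm{KL}(q\|\pi_{k-1})=\eta_k\int l_kq-(d_k^\star-d_{k-1}^\star)$. Apply (14) and Lemma 2. ∎

The same Lyapunov function controls the error and the number of iterations.

**Theorem 4 (General convergence result).** *If $q$ is a $(\beta,\nu)$-comparator and $\theta=A\sigma/(K\sqrt\gamma)\le2^{-25}$, then*
$$A\,\mathbb E[f(x_\tau)-f^\star]+2^{-19}\,\mathbb E[\tau]\le\mathrm{KL}(q\|\pi_0)+A\beta(4/K)^\nu+2^{-18}K.\tag{15}$$

*Proof.* The event $\{k\le\tau\}$ belongs to $\mathcal F_{k-1}$. On this event, (11) and (12) give
$$\mathbb E[4\eta_ke_k+2\eta_k^2e_k^2\mid\mathcal F_{k-1}]\le32\theta+128\theta^2\le2^{-19}.$$
The first term in the definition of $\eta_k$ attains the minimum at most once for each $j$. Thus $\eta_ks_k=2^{-12}$ at all but at most $K$ iterations.

Let $\tau_m=\min(\tau,m)$ and sum Proposition 3 up to $\tau_m$. All its terms are nonnegative, and they are integrable by induction. Using (11), we get
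$$\mathbb E[W_{\tau_m}]+2^{-18}(\mathbb E[\tau_m]-K)\le W_0+A\beta(4/K)^\nu+2^{-19}\mathbb E[\tau_m].$$
In particular, $\mathbb E[\tau]<\infty$. Let $m\to\infty$, apply Fatou's lemma, and use $W_\tau\ge A(f(x_\tau)-f^\star)$. ∎

All our applications use the parameters

$$\gamma=\frac K{R^2},\qquad A=\frac{4K}\varepsilon,\qquad K\ge2^{54}\,\frac{\sigma^2R^2}{\varepsilon^2},\tag{16}$$

for which $\theta\le2^{-25}$. It then suffices to find a comparator such that

$$\mathrm{KL}(q\|\pi_0)\le2K\qquad\text{and}\qquad\beta(4/K)^\nu\le\varepsilon/4.\tag{17}$$

Indeed, the right side of (15) is then at most $4K$, so

$$\mathbb E[f(x_\tau)-f^\star]\le\varepsilon\qquad\text{and}\qquad\mathbb E[\tau]\le2^{21}K.\tag{18}$$

The noise constrains $K$ only through (16), and the objective only through (17). This is why the two costs add. In the upper bounds below, errors and numbers of calls are expectations. Truncating the run and using Markov's inequality gives the same orders with a fixed budget and constant success probability.

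### 3.2 Cutting-Plane Rates Without Smoothness

**Corollary 5 (Arbitrary convex bodies and norms).** *Let $\mathcal X$ be compact, and let $\omega:\mathcal X\to[0,R^2]$ be continuous and $1$-strongly convex for $\|\cdot\|$. If $f\le f^\star+V$ on $\mathcal X$ and $\varepsilon\le V$, then Algorithm 1 reaches accuracy $\varepsilon$ with the complexity (4).*

*Proof.* Take $d_0=\gamma\omega$, with (16) and $K\ge p\log(4V/\varepsilon)$. Let $t=\varepsilon/(4V)$ and let $q$ be uniform on $x^\star+t(\mathcal X-x^\star)$. By convexity, $f\le f^\star+\varepsilon/4$ on this set, so $q$ is an $(\varepsilon/4,0)$-comparator. Since $\pi_0\ge e^{-K}/\mathrm{vol}(\mathcal X)$, we have $\mathrm{KL}(q\|\pi_0)\le K+p\log(1/t)\le2K$. Thus (17) holds. ∎

When $N=p$, for example, the cost is nearly linear in $p$, whereas the minibatch bound is quadratic.

## 4. Accelerated Rates and Optimality

In this section, the norm is Euclidean and, unless stated otherwise, $\mathcal X=\mathbb R^p$. The algorithm is unchanged. Smoothness only allows a more widely spread comparator.

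### 4.1 Convergence Analysis Under Hölder Smoothness

**Lemma 6 (Comparators for smooth objectives).** *Assume (5). Let $q$ have mean $x^\star$, covariance $Q$ and finite $\mathrm{KL}(q\|\pi_0)$. If $Q\preceq I/\gamma$ and $Q^{1/2}HQ^{1/2}\preceq r^2I$, then $q$ is an $(r^{1+\nu},\nu)$-comparator.*

*Proof.* The model $l_k$ is an affine function plus $\frac12|(g_k-g_k')^\top(u-v)|$. Hence
$$\int l_kq\le l_k(x^\star)+\tfrac12\|g_k-g_k'\|_Q.\tag{19}$$
Let $y=T(v)$, $y'=T(w)$ and $z=g(y)-g(y')$. For every $h$, convexity and (5) give
$$f(y)+g(y)^\top(y'+h-y)\le f(y'+h)\le f(y')+g(y')^\top h+\|h\|_H^{1+\nu}.$$
Since $f(y')-f(y)\le g(y')^\top(y'-y)$, it follows with (10) that
$$z^\top h\le z^\top(y-y')+\|h\|_H^{1+\nu}\le\frac\alpha{16}\|z\|_C+\|h\|_H^{1+\nu}.$$
If $\|z\|_Q>0$, choose $h=2\alpha Qz/\|z\|_Q$, for which $\|h\|_H\le2\alpha r$. In all cases, we obtain
$$\|z\|_Q\le\frac{\|z\|_C}{32}+(2\alpha)^\nu r^{1+\nu}.$$
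Lemma 13 gives $\|z\|_C\le s_k+e_k$, and $Q\preceq I/\gamma$ gives $\|g_k-g_k'\|_Q\le\|z\|_Q+e_k$. The last term of (19) is therefore at most $s_k/64+e_k+\alpha^\nu r^{1+\nu}$. Lemma 1 at $u=x^\star$ now yields (14). ∎

**Theorem 7 (Accelerated rate with an additive price).** *Assume (5) and $\|x_0-x^\star\|_2\le R$. Run Algorithm 1 with $d_0(u)=\frac\gamma2\|u-x_0\|_2^2$, the parameters (16), and $K\ge256D$. Then (18) holds, so $O(D+\sigma^2R^2/\varepsilon^2)$ calls suffice.*

*Proof.* Define $r$ by $r^{1+\nu}=\varepsilon K^\nu/16$. Let $q=\mathcal N(x^\star,Q)$, where $Q$ has the eigenvectors of $H$ and the eigenvalues $Q_i=\min(1/\gamma,r^2/\lambda_i)$. Lemma 6 applies, and the second condition of (17) holds. Moreover,
$$\mathrm{KL}(q\|\pi_0)=\frac\gamma2\|x_0-x^\star\|_2^2+\frac12\sum_i\big(\gamma Q_i-1-\log(\gamma Q_i)\big)\le\frac K2+\frac12\sum_i\log_+\frac{\lambda_i}{\gamma r^2}.$$
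We have $(\lambda_i/(\gamma r^2))^{(1+\nu)/2}=16\,b_i(K)\le b_i(D)$, because $K\ge256D$. The right side is thus at most $K/2+D\le2K$. ∎

The algorithm depends on $H$, $\nu$ and $\sigma$ only through the choice of a large enough $K$. In particular, it does not know the eigenvectors of $H$.

### 4.2 The Minimax Complexity

Consider all instances that satisfy (1), (2) and (5) and have a minimizer within distance $R$ of $x_0$. Let $\mathcal T$ be the best worst-case expected number of calls among randomized algorithms that return an $\varepsilon$-optimal point with probability at least $2/3$ on each instance.

**Theorem 8 (The price of noise is additive).** *For all $p$, $H\succeq0$, $\nu\in[0,1]$, $\sigma\ge0$, $R>0$ and $0<\varepsilon\le(\lambda_1R^2)^{(1+\nu)/2}/8$,*
$$\mathcal T=\Theta\big(D+\sigma^2R^2/\varepsilon^2\big),$$
*with universal constants. The lower bound also holds for algorithms that know $H$, observe function values, and reuse seeds arbitrarily often.*

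The upper bound follows from Theorem 7 at accuracy $\varepsilon/3$ and Markov's inequality. Dividing $\varepsilon$ by $3$ multiplies $D$ by at most $9$. The lower bound is proved in Appendix B.

When $H$ is a multiple of the identity, solving (6) gives the following orders. Their noiseless terms agree with those of Obozov and Gasnikov (2026).

| Objective | Minimax number of calls |
|---|---|
| $G$-Lipschitz ($\nu=0$) | $p\log\big(1+\frac{G^2R^2}{p\varepsilon^2}\big)+\frac{\sigma^2R^2}{\varepsilon^2}$ |
| $L$-smooth ($\nu=1$) | $p\log\big(1+\frac1p\sqrt{LR^2/\varepsilon}\big)+\frac{\sigma^2R^2}{\varepsilon^2}$ |

For the first row, note that a $G$-Lipschitz function satisfies (5) with $H=4G^2I$. Conversely, if $f$ is bounded below, then (5) with $\nu=0$ and $H=G^2I$ forces $\|g(x)\|_2\le G$.

### 4.3 Strong Convexity, Sparsity, and Perturbed Finite Sums

**Corollary 9 (Restarts, $\mu>0$).** *Assume (5) with $\nu=1$. Let $f$ be $\mu$-strongly convex, with $f(x_0)-f^\star\le\varepsilon_0$ and $\varepsilon\le\varepsilon_0/2$. Then accuracy $\varepsilon$ is reached with*
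$$O\Big(D_\mu\log\frac{\varepsilon_0}\varepsilon\Big)+O\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)$$
*calls, where $\lambda_{p+1}=0$ and*
$$D_\mu=1+\min_{0\le m\le p}\Big\{m\log\frac{4\lambda_1}\mu+2\sqrt{\frac{\lambda_{m+1}}\mu}\Big\}.$$

*Proof.* In the proof of Theorem 7, the right side of (15) is affine in $\|x_0-x^\star\|_2^2$. The theorem therefore also holds for a random starting point, independent of the new seeds, with $\mathbb E\|x_0-x^\star\|_2^2\le R^2$.

Apply it successively with targets $\varepsilon_t=2^{-t}\varepsilon_0$ and $R_t^2=4\varepsilon_t/\mu$, as strong convexity permits. In each run, $b_i(K)=4\lambda_i/(\mu K^2)$, so $D\le D_\mu$. The noise costs $O(\sigma^2/(\mu\varepsilon_t))$ form a geometric sum. ∎

Changing $d_0$ adapts the method to other geometries.

**Corollary 10 (Solutions of small $\ell_1$-norm).** *Assume (5) with $H=\lambda I$, and $\|x_0-x^\star\|_1\le R$. In every dimension, accuracy $\varepsilon$ is reached with*
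$$O\bigg(1+\Big(\frac{(\lambda R^2)^{(1+\nu)/2}}\varepsilon\Big)^{1/(1+2\nu)}+\frac{\sigma^2R^2}{\varepsilon^2}\bigg)\ \text{calls}.$$

*Proof.* Use (16) and $d_0(u)=\frac KR\|u-x_0\|_1+\frac\gamma2\|u-x_0\|_2^2$. Let $q$ be $\pi_0$ translated by $z=x^\star-x_0$. By the symmetry of $\pi_0$,
$$\mathrm{KL}(q\|\pi_0)=\mathbb E_{\pi_0}[d_0(u+z)-d_0(u)]\le3K/2.$$
The coordinates under $\pi_0$ are independent. Each has a Laplace density multiplied by a function that decreases with the distance to its center, so its variance is at most $2R^2/K^2$. It is also at most $1/\gamma$, by Lemma 13. Lemma 6 applies with $r^2=2\lambda R^2/K^2$, and (17) holds once $K^{1+2\nu}\ge32(\lambda R^2)^{(1+\nu)/2}/\varepsilon$. ∎

For $\nu=1$, the exponent $1/3$ is the one that Loginov et al. (2026) obtain without noise for the problem constrained to the $\ell_1$-ball.

We finally return to the perturbed finite sums of Kulunchakov and Mairal. Let $f=\frac1n\sum_if_i$, where each $f_i$ has the form (1) with gradient variance at most $\tilde\sigma_i^2$. Put $\bar\sigma=\frac1n\sum_i\tilde\sigma_i$.

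**Corollary 11 (Perturbed finite sums).** *Suppose that $f$ satisfies the assumptions of Corollary 5 with the Euclidean norm, of Theorem 7, or of Corollary 9. The number of component gradients needed for accuracy $\varepsilon$ is, respectively,*
$$O\Big(np\log\frac{4V}\varepsilon+\frac{\bar\sigma^2R^2}{\varepsilon^2}\Big),\qquad O\Big(nD+\frac{\bar\sigma^2R^2}{\varepsilon^2}\Big),\qquad O\Big(nD_\mu\log\frac{\varepsilon_0}\varepsilon+\frac{\bar\sigma^2}{\mu\varepsilon}\Big).$$

*Proof.* Form a compound seed with $n_i=\max(1,\lceil\tilde\sigma_i/\bar\sigma\rceil)$ independent perturbations of component $i$, taking $n_i=1$ if $\bar\sigma=0$. Averaging within and then across components gives a convex integrand with mean $f$. One call costs at most $2n$ component gradients and has variance at most $n^{-2}\sum_i\tilde\sigma_i^2/n_i\le\bar\sigma^2/n$. Apply the three results to this oracle. ∎

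As in (3), only the perturbation noise appears. For $L$-smooth objectives, $D_\mu=O(p\log(2L/\mu))$. The first term of (3) is improved whenever $D_\mu\ll\sqrt{L/(n\mu)}$.

## 5. Discussion

The additive form of (3) is not tied to gradient methods. For convex sampled losses, two gradients per seed give the optimal noiseless rate plus the optimal statistical rate on every class (5). Further reuse of the seeds cannot improve this order.

Several limitations remain. Our constants are very large, and each iteration needs the mean and covariance of an explicit log-concave density. Algorithm 1 thus establishes a complexity bound, and we do not propose it as a practical solver. A version based on a volumetric barrier would be valuable. We also assume that the variance is bounded on the whole domain. Finally, Corollary 11 uses full passes over the data, and we do not claim that its dependence on $n$ is optimal.

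## Appendix A. Useful Results on Log-Concave Densities

Let $\pi$ be a log-concave density on $\mathcal X$, with mean $v$ and covariance $C$. For $a\ne0$ and $u\sim\pi$, the variable $Z=a^\top(u-v)/\|a\|_C$ is log-concave, with mean $0$ and variance $1$. Any such variable has density at most $1$, satisfies $\mathbb P(Z\ge0)\ge1/e$, and satisfies $\mathbb P(|Z|>t)\le e^{1-t}$ for $t\ge0$ (Lovász and Vempala, 2007, Section 5).

**Lemma 12 (Moments and support).**

(a) *$\mathbb E|Z|\ge1/4$ and $\mathbb E[Z^2e^{|Z|/2}]\le44$.*

(b) *If $a^\top(w-v)\le\|a\|_C/16$ for all $a$, then $w\in\mathcal X$.*

*Proof.* The density bound gives $\mathbb P(|Z|>t)\ge1-2t$, whose integral over $[0,1/2]$ is $1/4$. The tail bound and an integration by parts give $\mathbb E[Z^2e^{|Z|/2}]\le e\int_0^\infty t^2e^{-t/2}dt=16e<44$.

For (b), the first two facts imply that the essential supremum of $Z$ is at least $1/e$. Thus $\sup_{u\in\mathcal X}a^\top(u-v)\ge\|a\|_C/e$ for every $a$, and no hyperplane strictly separates $w$ from $\mathcal X$. ∎

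The next argument is classical (see Bobkov and Ledoux, 2000).

**Lemma 13 (Strongly log-concave densities).** *If $\pi\propto e^{-d}$ with $d$ $\gamma$-strongly convex for $\|\cdot\|$, then for all $a$,*
$$\log\mathbb E_\pi e^{a^\top(u-v)}\le\|a\|_*^2/\gamma\qquad\text{and}\qquad\|a\|_C^2\le\|a\|_*^2/\gamma.$$

*Proof.* For $u,u'\in\mathcal X$, strong convexity gives
$$d\Big(\frac{u+u'}2\Big)-\frac{d(u)+d(u')}2+\frac{a^\top(u-u')}2\le-\frac\gamma8\|u-u'\|^2+\frac{\|a\|_*\|u-u'\|}2\le\frac{\|a\|_*^2}{2\gamma}.$$
The Prékopa–Leindler inequality then yields $\mathbb E_\pi e^{a^\top(u-v)}\cdot\mathbb E_\pi e^{-a^\top(u-v)}\le e^{\|a\|_*^2/\gamma}$. Each factor is at least $1$ by Jensen's inequality, which proves the first claim. The second follows by replacing $a$ with $ta$ in the product and expanding at $t=0$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 8

We work in an eigenbasis of $H$ with $x_0=0$. Subscripts on $x$ now denote coordinates. Fix an algorithm that succeeds with probability at least $2/3$ and makes at most $T$ calls in expectation on every instance.

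We use the following fact twice. If a function is $1$-Lipschitz and $\Lambda$-smooth, its first-order remainder at distance $t$ is at most
$$\min(2t,\Lambda t^2/2)\le2\Lambda^\nu t^{1+\nu}.\tag{20}$$

### B.1 The Statistical Term

This is the standard two-point argument. Let $\phi(t)=t^2/(2R)$ for $|t|\le R$, and $\phi(t)=|t|-R/2$ otherwise. With $a=4\varepsilon/R$, consider the two instances
$$\tilde f(x,\rho)=a\phi(x_1)-\rho x_1,\qquad\rho\sim\mathcal N(\pm a,\sigma^2).$$
By (20), their remainder is at most $8\varepsilon(|h_1|/R)^{1+\nu}$, so (5) holds. The minimum is $-2\varepsilon$, attained at $x_1=\pm R$, while $f(x)\ge0$ when $\pm x_1\le0$. A successful output therefore identifies the sign.

The algorithm must make a call with probability at least $1/3$, so $T\ge1/3$. Suppose now that $\sigma>0$. Even if all drawn seeds are revealed, the chain rule bounds the divergence between the two transcripts by $2a^2T/\sigma^2$. Their total variation distance is at least $1/3$. Pinsker's inequality gives $T\ge\sigma^2R^2/(144\varepsilon^2)$.

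### B.2 The Noiseless Term

We use nested intervals (Nemirovski and Yudin, 1983; Braun et al., 2017) and local smoothing (Guzmán and Nemirovski, 2015). The disclosure argument is an anisotropic counterpart of that of Obozov and Gasnikov (2026, Section 3).

**Choice of the depths.** Since $T\ge1/3$, we may assume that $D-1\ge e^{18}$. Put $K=\lfloor e^{-18}(D-1)\rfloor$. Then $b_i(K)\ge e^9b_i(D-1)$, and the minimality of $D$ gives
$$\sum_i\big\lfloor\tfrac19\log_+b_i(K)\big\rfloor\ge\tfrac19\sum_i\log_+b_i(D-1)>\frac{D-1}9\ge K.$$
We can thus choose integers $m_i\ge0$ with $\sum_im_i=K$ and $e^{9m_i}\le b_i(K)$ whenever $m_i\ge1$. The objective will depend only on the coordinates with $m_i\ge1$. There are at most $K$ of them, and we ignore the others.

**The random instance.** For $1\le\ell\le m_i$, draw $U_{i\ell}$ independently and uniformly in $[-1,1]$. Define $K$ convex *pieces*
$$P_{i\ell}(x)=2^\ell\Big|y_i-\sum_{t=\ell}^{m_i}10^tU_{it}\Big|-\frac{20^\ell}5,\qquad y_i=\frac{2\cdot10^{m_i}\sqrt K}R\,x_i.$$
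Each piece is $1$-Lipschitz for the norm $|h|_c=(\sum_ic_i^2h_i^2)^{1/2}$, where $c_i=2\cdot20^{m_i}\sqrt K/R$. Let $P$ be the maximum of the pieces and set
$$f(x)=\varepsilon\min_h\Big\{P(x+h)+\frac K2|h|_c^2\Big\}.$$
The Moreau envelope $f/\varepsilon$ is convex, $1$-Lipschitz and $K$-smooth for $|\cdot|_c$. It has the same minimizers as $P$ and lies between $P-1/(2K)$ and $P$. The minimizing $h$ satisfies $|h|_c\le1/K$.

By (20), the remainder of $f$ is at most $2\varepsilon K^\nu|h|_c^{1+\nu}$. This implies (5), because
$$2(2\cdot20^{m_i})^{1+\nu}\le8\cdot400^{m_i}\le e^{9m_i}\le b_i(K).$$
All pieces are negative when $y_i=\sum_{t=1}^{m_i}10^tU_{it}$ for every $i$, so $\min P<0$. At a minimizer, $P_{im_i}<0$ forces $|x_i|\le R/\sqrt K$. The instance therefore belongs to the class. Moreover, every $\varepsilon$-optimal point satisfies $P(x)\le3/2$.

Put $\kappa_\ell=0.3\cdot20^\ell\ge6$. For fixed $x$, the definition of the pieces gives three properties.

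- (i) $P_{i,\ell-1}(x)\le\frac12(P_{i\ell}(x)+\kappa_\ell)$, by the triangle inequality.
- (ii) Given $(U_{it})_{t>\ell}$, the variable $P_{i\ell}(x)$ has density at most $1/20$.
- (iii) Given $(U_{it})_{t>\ell}$, the event $P_{i\ell}(x)\le\kappa_\ell$ has probability at most $1/2$.

**A more informative oracle.** To *disclose* a piece is to reveal its $U_{i\ell}$. In each coordinate, pieces are disclosed by decreasing $\ell$, and the first hidden one is called *current*. A *test* at level $t$ asks whether a current piece exceeds $t$ at the query point. A positive answer is a *hit*.

The *mass* of a hidden piece is the prior probability of the values of $U_{i\ell}$ compatible with all its past tests, over all queries. Each test concerns a single unknown variable. Conditionally on the record, the hidden variables are thus independent and uniform on their compatible sets.

Given a query $x$, start from a level $t$ above every possible value of $P(x)$, and repeat the following *sweep*.

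1. Decrease $t$ by $1/K$.
2. In each coordinate, test the current piece, if there is one. If the test is a hit, or leaves the piece with mass at most $1/2$, disclose it and treat the next piece in the same way. Otherwise, go to the next coordinate.
3. Stop if some disclosed piece is at least $t+3/K$ at $x$.

After a sweep, each current piece $P_{i\ell}$ is known to be at most $t$ at $x$ and has mass above $1/2$. By (iii), $t>\kappa_\ell$. By (i), all hidden pieces are then known to be at most $t$ at $x$. In particular, no piece remains hidden once $t\le6$, and the procedure terminates.

At termination, $P$ equals the maximum of the disclosed pieces within $|\cdot|_c$-distance $3/(2K)$ of $x$. These pieces therefore determine $f$ in a neighborhood of $x$, and hence the answer of the true oracle. We treat the algorithm's output as one more query. If it is $\varepsilon$-optimal, the final level is below $3/2$, so all $K$ pieces have been disclosed.

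**Counting disclosures.** A piece tested at level $t$ is already known to be at most $t+1/K$, and its mass exceeds $1/2$. By (ii), the conditional probability of a hit is at most $1/(10K)$. After the first hit of a query, at most four sweeps remain, including the ongoing one, and each contains at most $K$ tests. A query thus produces at most $1+4/10\le2$ hits in conditional expectation.

Now consider a piece disclosed without a hit. If $p_1,p_2,\dots$ are the conditional hit probabilities of its tests, its final mass is $\prod_t(1-p_t)\le1/2$. Hence $\sum_tp_t\ge1/2$. The sum of these conditional probabilities over all tests has the same expectation as the number of hits. Consequently, the expected number of disclosures is at most three times the expected number of hits, and
$$\tfrac23K\le\mathbb E[\text{number of disclosures}]\le6(T+1).$$
Together with $T\ge1/3$, this gives $T=\Omega(K)=\Omega(D)$. Combining it with Appendix B.1 completes the proof. ∎
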